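# Sharp limits on the deviation of Weibull tail estimators in contaminated samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Ling compare estimators of the Weibull tail coefficient by how far they move from one contamination level to the next. We determine how small movements of this kind can be. Let a fraction $\epsilon<1/2$ of an exact Weibull sample, selected independently of the data, be replaced by arbitrary values. We require that, with probability tending to one, altering any $\delta n$ of these values changes the logarithm of the estimate by at most $L\delta$. The infimum of $L$ over all consistent estimators is found exactly for every $\epsilon$. This is done for left-truncated and complete samples with known scale, and for complete samples with unknown scale. The infimum is approached by explicit, $\sqrt n$-asymptotically normal estimators tuned to $\epsilon$, and it grows only logarithmically as $\epsilon\uparrow1/2$. With known scale, no bounded monotone $M$-estimator attains it, and their constants grow at least like $(1-2\epsilon)^{-q}$ for every $q<1$. We also find exactly how far each bounded huberized estimator of Gong and Ling can be improved without changing its first-order behaviour at the model.

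**Keywords:** Weibull tail coefficient; contamination; local sensitivity; $M$-estimator; excess mass

**Mathematics Subject Classification (2020):** 62F35, 62G32, 62C20

## 1 Introduction

A robust estimator is usually judged by its reaction to outliers added to clean data. Real data may already be contaminated, and the estimate should also react little when further outliers arrive or old ones are corrected. The influence function at the model does not control this second kind of stability.

A distribution is of Weibull type with tail coefficient $\alpha>0$ if $1-F(x)=\exp\{-x^\alpha\ell(x)\}$ with $\ell$ slowly varying; see Girard (2004). Gong and Ling (2018) base their robust estimators of $\alpha$ on the reference laws
$$F_W(x;\alpha)=1-e^{-c_0x^\alpha},\ x>0,\qquad \tilde F_W(x;\alpha)=1-e^{-c_0(x^\alpha-1)},\ x>1.$$
For both, the score of $\theta=-\ln\alpha$ is $h(x^\alpha)$, where $h(y)=(c_0y-1)\ln y-1$. Clipping $h$ at levels $v<u$, they obtain $\sqrt n$-consistent $M$-estimators $\tilde T_n^{(v,u)}$ and $T_n^{*(v,u)}$ from truncated and censored data. Their empirical study measures robustness by the deviation $|\hat\alpha(\epsilon+\delta)-\hat\alpha(\epsilon)|$ between successive contamination levels, up to level $0.5$. We ask how small such deviations can be made by any estimator.

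We treat three models:

- **(I)** $\tilde F_W(\cdot;\alpha)$ with $c_0$ known, on the sample space $(1,\infty)$;
- **(II)** $F_W(\cdot;\alpha)$ with $c_0$ known, on $(0,\infty)$;
- **(III)** $F_W(\cdot;\alpha)$ with $c_0$ unknown, on $(0,\infty)$.

The target is always the coefficient of the Weibull component; we do not study consistency for general $\ell$. An estimator $T=(T_n)$ is a sequence of positive measurable functions, symmetric in the observations. It is consistent if $T_n\to\alpha$ in probability under every law of the model.

**Definition 1.1.** Let $X=(X_1,\dots,X_n)$ be a random sample from a law of the model. Let $\mathcal Z_n(\epsilon)$ be the set of all samples $z$ with $z_i=X_i$ for $i>\epsilon n$, and let $d(z,z')$ be the fraction of coordinates in which $z$ and $z'$ differ. The *deviation constant* $\Lambda_\epsilon(T)\in[0,\infty]$ is the infimum of all $L$ such that, under every law of the model, on events of probability tending to one,
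$$|\ln T_n(z)-\ln T_n(z')|\le L\,d(z,z')\qquad\text{for all } z,z'\in\mathcal Z_n(\epsilon).\tag{1.1}$$

The outliers may depend on the data, but the choice of the discarded observations may not. Condition (1.1) covers the deviation of Gong and Ling, on a logarithmic scale, and also allows existing outliers to move.

Let $\tau(s)$ be the least total variation distance $\sup_A|F(A)-F'(A)|$ between two laws of the model whose tail coefficients have ratio $e^s$. Define $s_\epsilon$ by $\tau(s_\epsilon)=\epsilon/(1-\epsilon)$. Our main result is that, in each of the three models,
$$\inf_{T\text{ consistent}}\Lambda_\epsilon(T)=L^*(\epsilon):=\frac{s_\epsilon}{\epsilon},\qquad 0<\epsilon<\tfrac12 .\tag{1.2}$$

Two classical theories are close to (1.2). The first minimizes sensitivity at the uncontaminated model; see Hampel (1974) and, for the total variation version relevant here, Rieder (1994). The second minimizes the total bias over a neighbourhood. The number $s_\epsilon$ comes from that theory; see Huber (1964), Donoho and Liu (1988), He and Simpson (1993), and Martin and Zamar (1993) for scale. Our lower bound is a chained form of Huber's argument. The new fact is that it is sharp: the unavoidable bias range $s_\epsilon$ can be spread evenly over the $\epsilon n$ outliers, whatever their configuration. Even the median, which has minimax bias for normal location, fails to do this.

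Davies (1998) constructs functionals that remain well behaved away from the model, and local sensitivity is a basic notion in differential privacy (Nissim et al., 2007). Related finite-sample sensitivities are studied by Iverson et al. (2026) and Ke and Avella Medina (2026). For other robust Weibull estimators see He and Fung (1999) and Boudt et al. (2011). We know of no earlier determination of the optimal constant over a fixed contamination neighbourhood, even for normal location.

Our estimator depends on the data through one or two nondecreasing *profiles* $C_j(t;P)$, $t\in\mathbb R$, defined for any distribution $P$. We take $j=\pm1$ in model (II) and $j=1$ otherwise. In models (I) and (II), let
$$C_j(t;P)=P\{0<j\ln X\le e^t\},\qquad g_j(t)=c_0\exp\{t+je^t-c_0e^{je^t}\},$$
with $g_1$ multiplied by $e^{c_0}$ in model (I). In model (III) we use the excess mass of Müller and Sawitzki (1991):
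$$C_1(t;P)=\sup_{A\in\mathcal A_k}\big[P\{\ln X\in A\}-e^{-t}|A|\big],\qquad g_1(t)=e^{-t}\,|\{y:e^y-y\le t\}|.$$
Here $|\cdot|$ is Lebesgue measure, and $\mathcal A_k$ consists of the unions of at most $k$ compact intervals, including the empty set. Write $G_j(t)=\int_{-\infty}^tg_j$.

**Lemma 1.1.** *The following hold in each model.*

1. *A law $F$ with parameter $\theta=-\ln\alpha$ has $C_j(t;F)=G_j(t-\theta)$, and $\sum_jG_j(\infty)=1$.*
2. *Each $g_j$ is continuous. Where it is positive, it increases strictly up to a mode $m_j$ and then decreases strictly.*
3. *Let $I_j(s)=[a_j(s),b_j(s)]$ be the upper level set of $g_j$ of length $s$, and let $\tau_j(s)=\int_{I_j(s)}g_j$. Then $\tau=\sum_j\tau_j$. Every law with parameter $\theta$ is at distance exactly $\tau(s)$ from some law with parameter $\theta+s$.*
4. *The function $\tau$ increases continuously and strictly from $0$ to $1$, and each $\tau_j(s)/s$ decreases strictly. Moreover $L^*(0+)=1/\sum_jg_j(m_j)$, and*
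$$L^*(\epsilon)\sim2\ln\frac1{1-2\epsilon},\qquad\epsilon\uparrow\tfrac12 .$$

Fix $\epsilon\in(0,1/2)$ and $L>L^*(\epsilon)$. By part 4 there is a unique $s>s_\epsilon$ with $(1-\epsilon)\tau(s)/s=1/L$. Put $\kappa_j=(1-\epsilon)\tau_j(s)/s$, so that $\sum_j\kappa_j=1/L$. For a pilot value $\vartheta\in\mathbb R$, define
$$S_\vartheta(P)=L\sum_j\sup_{t\le\vartheta+m_j}\{\kappa_jt-C_j(t;P)\}-\beta,\qquad \beta=L\sum_j\sup_{t\le m_j}\{\kappa_jt-G_j(t)\},$$
$$E_\vartheta(P)=\max_j\,\sup_{t'\le t}\Big\{(1-\epsilon)\int_{t'}^tg_j(x-\vartheta)\,dx-\big[C_j(t;P)-C_j(t';P)\big]\Big\}.$$
Thus $E_\vartheta(P)$ measures how far the profiles fall short of containing a model component of weight $1-\epsilon$.

As in the extension formula of McShane (1934), $S_\vartheta$ is a supremum of $L$-Lipschitz functionals. A data-dependent pilot would ordinarily increase this constant. The next lemma shows that here it does not.

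**Lemma 1.2.** *There is $\eta>0$, depending only on the model, $\epsilon$ and $L$, and not on $k$, such that for every $P$ the value $S_\vartheta(P)$ is the same for all $\vartheta$ with $E_\vartheta(P)<\eta$.*

**Definition 1.2.** Take $k=\lceil2/\eta\rceil$, and let $P_z$ be the empirical distribution of a sample $z$. Set
$$\hat T_n(z)=\exp\{-S_\vartheta(P_z)\}$$
for any $\vartheta$ with $E_\vartheta(P_z)<\eta$. If there is no such $\vartheta$, set $\hat T_n(z)=1$.

The admissible pilots form an open set, so one can choose a rational pilot measurably. In model (I), with order statistics $X_{1,n}\le\dots\le X_{n,n}$, the definition becomes
$$-\ln\hat T_n=\max\Big\{\ln\ln X_{i,n}-L\,\frac{i-1}n:\ \ln\ln X_{i,n}\le\vartheta+m_1\Big\}-\beta.\tag{1.3}$$

Section 2 states the two halves of (1.2) and the limit law of $\hat T_n$. Section 3 determines how far $M$-estimators are from this limit and how they can be improved. Section 4 gives numerical values, and Section 5 contains the proofs.

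## 2 Asymptotic results

In this section the model is any of (I)–(III), and $0<\epsilon<1/2$. Unspecified limits are taken as $n\to\infty$.

**Theorem 2.1.** *Every consistent estimator $T$ satisfies*
$$\Lambda_\epsilon(T)\ge L^*(\epsilon)\qquad\text{and}\qquad\int_0^\epsilon\Lambda_\rho(T)\,d\rho\ge\frac{s_\epsilon}2 .$$

**Remark 2.1.** By Lemma 1.1, $L^*$ is integrable on $(0,1/2)$, whereas $s_\epsilon\to\infty$ as $\epsilon\uparrow1/2$. Hence no single consistent estimator is within a constant factor of $L^*(\epsilon)$ at all levels. Tuning to the level $\epsilon$ is unavoidable.

**Theorem 2.2.** *Let $L>L^*(\epsilon)$, and let $\hat T_n$ be given by Definition 1.2. Under every law of the model:*

1. *$\hat T_n$ satisfies (1.1) with probability at least $1-2e^{-cn}$, where $c>0$ depends only on the model, $\epsilon$ and $L$.*
2. *Let $t_j^*<m_j$ solve $g_j(t_j^*)=\kappa_j$. Put $p_*=\sum_jG_j(t_j^*)$ in models (I) and (II), and $p_*=G_1(t_1^*)+1/L$ in model (III). Then*
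$$\sqrt n(\hat T_n-\alpha)\stackrel d\to N\big(0,\ \alpha^2L^2p_*(1-p_*)\big).$$

*In particular, (1.2) holds.*

**Remark 2.2.** One could demand (1.1) only along paths $(1-\rho)F+\rho H$, $0\le\rho\le\epsilon$, with $H$ arbitrary but fixed. This is the setting of the experiment of Gong and Ling. The optimal constant then lies between $L^*(\epsilon)/2$ and $L^*(\epsilon)$, by the case $N=1$ of the proof of Theorem 2.1 and by Theorem 2.2. We do not determine it exactly.

## 3 Robustness of $M$-estimators

Consider model (I) or (II). Let $\chi$ be a bounded function on the sample space that is nondecreasing on $(1,\infty)$. In model (II), let it also be nonincreasing on $(0,1)$ and right-continuous at $1$. The functions $\chi_j(w)=\chi(\exp\{je^w\})$ are then nondecreasing. Assume that at least one of them is not constant and that $\mathbb E\chi(X^\alpha)=0$.

A *monotone $M$-estimator* $M_n(z)$ is a point at which the nondecreasing function $a\mapsto\sum_i\chi(z_i^a)$, $a>0$, vanishes or changes sign, whenever such a point exists. We call it *regular* if each $\chi_j$ is absolutely continuous with a derivative of bounded variation.

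For $u<\infty$, both estimators of Gong and Ling are regular. With $[y]_v^u=\min(\max(y,v),u)$, they correspond to
$$\tilde\chi(y)=\big([h(y)]_v^u-\tilde\mu\big)\mathbb 1\{y\ge1\},\qquad\chi^*(y)=[h(\max(y,y_0))]_v^u-\mu^* .$$
Here $\tilde\mu$ and $\mu^*$ are centring constants, $v\ge-1$ in $\tilde\chi$, and $y_0$ minimizes $h$ on $[1,\infty)$. The function $\chi^*$, used in model (II), reproduces their censored equation on its prescribed range of $\alpha$. We use it to define $T_n^{*(v,u)}$ for all $\alpha$.

**Theorem 3.1.** *Let $0<\epsilon<1/2$, and let $M$ be a monotone $M$-estimator in model (I) or (II).*

1. *$\Lambda_\epsilon(M)>L^*(\epsilon)$.*
2. *For every $q\in(0,1)$,*
$$\Lambda_\epsilon(M)\ge\frac{(1-2\epsilon)^{-q}}{\|h(X^\alpha)\|_{1/(1-q)}},$$
*where the norm is finite and does not depend on $\alpha$.*
3. *In model (I) with $c_0\ge1$,*
$$\inf_M\Lambda_\epsilon(M)=\inf_{-1\le v<u<\infty}\Lambda_\epsilon(\tilde T^{(v,u)})=L_M(\epsilon):=\frac1{(1-\epsilon)\,g_1(b_1(s_\epsilon))}.$$

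**Remark 3.1.** (i) In the setting of part 3, the family of Gong and Ling is as good as the whole class of monotone $M$-estimators. Leaving that class gains exactly the factor $L_M/L^*$, which is the ratio of the mean of $g_1$ on $I_1(s_\epsilon)$ to its minimum there.

(ii) After the transformation $\ln\ln x$, model (I) is a location model. The proofs of (1.2) and of the lower bound in part 3 apply unchanged to the standard normal density $\varphi$. With $b=\Phi^{-1}(1/(2-2\epsilon))$, the optimal constant for normal location is therefore $2b/\epsilon$. The median and Huber's estimators have constants at least $1/((1-\epsilon)\varphi(b))$, which is strictly larger.

The estimator $\hat T_n$ is not designed for efficiency. The next theorem shows how much stability is available when the behaviour at the model is prescribed. Let
$$\Gamma=\frac{\sup\chi-\inf\chi}{\mathbb E[\chi(X^\alpha)h(X^\alpha)]},$$
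which is the range of the influence function of $\ln M_n$ at the model.

**Theorem 3.2.** *Let $0<\epsilon<1/2$, and let $M$ be a regular monotone $M$-estimator in model (I) or (II). Among all estimators $T$ with $\sqrt n(T_n-M_n)\stackrel p\to0$ under every law of the model,*
$$\inf_T\Lambda_\epsilon(T)=\max\{\Gamma,L^*(\epsilon)\}<\Lambda_\epsilon(M).$$
*The infimum is approached by estimators with $\mathbb P\{T_n=M_n\}\to1$ under every law of the model.*

**Remark 3.2.** In model (II), both estimators of Gong and Ling have $\Lambda_\epsilon=\infty$ once $\epsilon\ge1/(1+e^{c_0})$, which is about $0.27$ for $c_0=1$. This follows from (5.6) and (5.7) below, since $\chi_{-1}$ is constant and $\int g_1=e^{-c_0}$. Their modifications have finite constants for any prescribed $\epsilon<1/2$, and the same limit law at the model.

## 4 Numerical illustration

In model (I) with $c_0=1$, let $1<x<y$ solve
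$$xe^{-x}\ln x=ye^{-y}\ln y,\qquad e^{1-x}-e^{1-y}=\frac\epsilon{1-\epsilon}.$$
Then $L^*(\epsilon)=\epsilon^{-1}\ln(\ln y/\ln x)$ and $L_M(\epsilon)=[(1-\epsilon)xe^{1-x}\ln x]^{-1}$. The table gives rounded values.

| $\epsilon$ | $x$ | $y$ | All consistent estimators, $L^*$ | Monotone $M$-estimators, $L_M$ |
|---|---|---|---|---|
| 0.10 | 2.057 | 2.44 | 2.14 | 2.16 |
| 0.30 | 1.612 | 3.17 | 2.94 | 3.42 |
| 0.40 | 1.334 | 4.01 | 3.93 | 6.06 |
| 0.45 | 1.176 | 4.88 | 5.07 | 11.4 |
| 0.49 | 1.037 | 6.90 | 8.10 | 53.8 |

The best choice of $(v,u)$ is thus almost optimal under light contamination. The gap becomes large in the upper part of the range examined by Gong and Ling.

## 5 Proofs

We write $\|P-Q\|_{\mathcal I}$ for the supremum of $|P(I)-Q(I)|$ over all intervals $I$.

**Proof of Lemma 1.1.** In models (I) and (II), a change of variables shows that $(\operatorname{sign}\ln X,\ \ln|\ln X|)$ has density $g_j(t-\theta)$ at $(j,t)$. As a function of $y=e^t$, $\ln g_j$ equals $\ln y+jy-c_0e^{jy}$ plus a constant. This is strictly concave and tends to $-\infty$ at both ends of $(0,\infty)$.

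In model (III), the density $f$ of $\ln X$ is a translate of $e^{-\theta}f_0(e^{-\theta}\,\cdot)$, where $f_0(y)=\exp\{y-e^y\}$. Its upper level sets are intervals, and
$$e^{-t}|\{f\ge e^{-t}\}|=g_1(t-\theta),\qquad C_1(t;F)=\int(f-e^{-t})_+=G_1(t-\theta).\tag{5.1}$$
The length of $\{y:e^y-y\le t\}$ vanishes for $t\le1$. On $[1,\infty)$ it is continuous, concave, strictly increasing and asymptotic to $t$. Hence $\ln g_1$ is strictly concave on $(1,\infty)$. This proves parts 1 and 2.

By part 2, the intervals $I_j(s)$ expand continuously from $\{m_j\}$, strictly at both ends, and $g_j(a_j(s))=g_j(b_j(s))>0$. Every other closed interval of length at most $s$ has smaller $g_j$-mass. Also,
$$g_j(t)\ge g_j(t-s)\ \text{ for }t\le b_j(s),\qquad g_j(t)\le g_j(t-s)\ \text{ for }t\ge b_j(s).\tag{5.2}$$
In models (I) and (II), the distance between the laws with parameters $\theta$ and $\theta+s$ is therefore $\sum_j[G_j(b_j(s))-G_j(a_j(s))]=\sum_j\tau_j(s)$.

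In model (III), let $F$ and $\bar F$ have parameters $\theta$ and $\theta+s$, and put $t=\theta+b_1(s)$. Their distance is at least $C_1(t;F)-C_1(t;\bar F)=\tau_1(s)$. By (5.1), the intervals $\{f\ge e^{-t}\}$ and $\{\bar f\ge e^{-t}\}$ have the same positive length. Choose the constant $\bar c_0$ of $\bar F$ so that they coincide, and call this interval $K$. Since $\alpha>\bar\alpha$, the function
$$e^{-\bar\alpha y}\frac d{dy}\ln\frac{f(y)}{\bar f(y)}=(\alpha-\bar\alpha)e^{-\bar\alpha y}-c_0\alpha e^{(\alpha-\bar\alpha)y}+\bar c_0\bar\alpha$$
is strictly decreasing. So $\ln(f/\bar f)$ first increases and then decreases. It vanishes at both ends of $K$, whence $\{f\ge\bar f\}=K$. The distance is thus $\int_K(f-\bar f)=C_1(t;F)-C_1(t;\bar F)=\tau_1(s)$, which proves part 3.

The monotonicity statements in part 4 and the value of $L^*(0+)$ follow from parts 2 and 3. In models (I) and (II), $G_j(t)\asymp e^t$ as $t\to-\infty$, and $\int_t^\infty g_j=O(\exp\{-e^t\})$ as $t\to\infty$. Using $a_j(s)\ge m_j-s$, and comparing $I_j(s)$ with $[\ln s-s,\ln s]$, we get $ce^{-s}\le1-\tau(s)\le Cse^{-s}$ for large $s$. In model (III), $1-\tau(s)$ lies between $1-G_1(m_1+s)$ and $1-G_1(1+s)$, and $g_1(t)\sim te^{-t}$. In all cases $-\ln(1-\tau(s))\sim s$. The last assertion follows from $1-\tau(s_\epsilon)=(1-2\epsilon)/(1-\epsilon)$. ∎

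**Proof of Lemma 1.2.** Fix $r\in(s_\epsilon,s)$. Choose $r_0\in(0,r)$ such that $g_j\ge\tau_j(r)/r$ on $I_j(r_0)$ for each $j$. Put
$$\gamma=\min_j\Big\{(1-\epsilon)\frac{\tau_j(r)}r-\kappa_j\Big\},\qquad l=\min_j\min\{m_j-a_j(r_0),\ b_j(r_0)-m_j\},$$
$$\eta=\min\Big\{\frac{(1-\epsilon)\tau(r)-\epsilon}4,\ \frac{\gamma l}2\Big\}.$$
All three numbers are positive by Lemma 1.1. Suppose that $E_\vartheta(P)<\eta$ and $E_{\vartheta+\delta}(P)<\eta$ with $\delta>0$. Translating the $t$-axis, we may take $\vartheta=0$.

*Step 1: the pilots are close.* Use the first pilot to the left of $b_j(\delta)$ and the second to the right. By (5.2), for all $t'\le t$,
$$C_j(t;P)-C_j(t';P)\ge(1-\epsilon)\int_{t'}^t\max\{g_j(x),g_j(x-\delta)\}\,dx-2\eta.\tag{5.3}$$
The total increase of all the profiles is at most $1$. Letting $t'\to-\infty$ and $t\to\infty$, and summing over $j$, gives $1\ge(1-\epsilon)(1+\tau(\delta))-4\eta$. Hence $\delta\le r$.

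*Step 2: the additional range does not raise the supremum.* Fix $j$ and $t\in(m_j,m_j+\delta]$. We claim that there is $t'\le m_j$ with $t-t'\ge l$ such that the integrand of (5.3) has mean at least $\tau_j(r)/r$ on $[t',t]$. There are three cases.

- If $t\le b_j(r_0)$, take $t'=a_j(r_0)$. The claim follows from the choice of $r_0$.
- If $b_j(r_0)<t\le b_j(r)$, write $t=b_j(r')$ with $r_0<r'\le r$, and take $t'=a_j(r')$. The length is $r'>l$, and the mean is at least $\tau_j(r')/r'\ge\tau_j(r)/r$.
- If $t>b_j(r)$, take $t'=t-\delta$. The length is $\delta\ge t-m_j>l$. By Step 1, $t>b_j(\delta)$, so $a_j(\delta)<t'\le m_j$. The integral equals
$$\int_{t'}^{b_j(\delta)}g_j(x)\,dx+\int_{b_j(\delta)}^tg_j(x-\delta)\,dx=\int_{t'}^{b_j(\delta)}g_j+\int_{a_j(\delta)}^{t'}g_j=\tau_j(\delta).$$
The mean is therefore $\tau_j(\delta)/\delta\ge\tau_j(r)/r$.

This proves the claim. By (5.3),
$$C_j(t;P)-C_j(t';P)\ge(\kappa_j+\gamma)(t-t')-2\eta\ge\kappa_j(t-t').$$
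Thus $\kappa_jt-C_j(t;P)\le\kappa_jt'-C_j(t';P)$. The suprema over $t\le m_j+\delta$ and over $t\le m_j$ coincide, which proves the lemma. ∎

To obtain (1.3), note that $t-LC_1(t;P_z)$ is right-continuous and increases between observations. Its supremum cannot be attained at the endpoint $\vartheta+m_1$, since a slightly larger admissible pilot would then increase it. So it is a left limit at an observation.

**Proof of Theorem 2.1.** We use the following coupling. Let $X$ be a sample from $F$, and let $B$ be an independent binomial variable with parameters $n$ and $\rho$. Replace $X_1,\dots,X_B$ by independent draws from $H$ to obtain $Z$, and by independent draws from $H'$ to obtain $Z'$. Up to ordering, these are random samples from $(1-\rho)F+\rho H$ and $(1-\rho)F+\rho H'$. If $\rho<\epsilon$, both belong to $\mathcal Z_n(\epsilon)$ with probability tending to one.

Let $L>\Lambda_\epsilon(T)$, $0<\rho<\epsilon$ and $N\ge1$. By Lemma 1.1 there are laws $F_0,\dots,F_N$ of the model, with parameters $\theta_i=is_\rho$ and densities $f_i$, such that consecutive laws are at distance $\rho/(1-\rho)$. For $1\le i\le N$, the function $(1-\rho)\max(f_{i-1},f_i)$ is then a probability density; call its law $V_i$. Put $V_0=F_0$ and $V_{N+1}=F_N$. For $0\le i\le N$, both $V_i$ and $V_{i+1}$ have the form $(1-\rho)F_i+\rho H$.

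Let $U_n=[-\ln T_n]_{\theta_0}^{\theta_N}$. The coupling and (1.1) give
$$\mathbb E_{V_{i+1}}U_n-\mathbb E_{V_i}U_n\le L\epsilon+o(1),\qquad0\le i\le N.$$
Summing, and using consistency at $F_0$ and $F_N$, we obtain $Ns_\rho\le(N+1)L\epsilon$. Letting $N\to\infty$ and $\rho\uparrow\epsilon$ proves the first inequality.

For the second, suppose that $A=\int_0^\epsilon\Lambda_x(T)\,dx$ is finite; the integrand is nondecreasing. Take $N=1$ and $\zeta>0$. Choose $0=x_0<\dots<x_l$ with $\rho<x_l<\epsilon$ and $\sum_i\Lambda_{x_i}(T)(x_i-x_{i-1})<A+\zeta$. Pass from a sample from $F_0$ to a sample from $V_1$ by making the $B$ replacements in order. The replacements with index in $(x_{i-1}n,x_in]$ take place within $\mathcal Z_n(x_i)$. Hence, under $V_1$, $-\ln T_n$ lies within $A+2\zeta$ of $\theta_0$ with probability tending to one. The same holds for $\theta_1$, so $s_\rho\le2A+4\zeta$. Let $\zeta\downarrow0$ and $\rho\uparrow\epsilon$. ∎

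**Proof of Theorem 2.2.** *Part 1.* In models (I) and (II), $\sum_jC_j(t_j;P)$ is the $P$-mass of a single set, for any choice of the $t_j$. In model (III), $C_1(t;P)$ is a supremum of masses minus constants. In all cases, for fixed $\vartheta$,
$$|S_\vartheta(P_z)-S_\vartheta(P_{z'})|\le L\,d(z,z').$$
By Lemma 1.2, it suffices to find one pilot that is admissible for all $z\in\mathcal Z_n(\epsilon)$.

Let $P^\circ$ be the empirical distribution of the $X_i$ with $i>\epsilon n$, and put $\Delta=\|P^\circ-F\|_{\mathcal I}$. For every $z\in\mathcal Z_n(\epsilon)$ and every interval $I$,
$$P_z(I)\ge(1-\epsilon)F(I)-\Delta.\tag{5.4}$$
In models (I) and (II), this gives $E_\theta(P_z)\le\Delta$.

In model (III), let $Q$ be the image of $P_z$ under $\ln$, let $f$ be the density of $\ln X$, and put $f_\epsilon=(1-\epsilon)f$. Given $t'\le t$, put $y=e^{-t}$, $y'=e^{-t'}$ and $K=\{f_\epsilon\ge y\}$. For $A\in\mathcal A_k$, the set $K\setminus A$ consists of at most $k+1$ intervals. So (5.4) yields
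$$\begin{aligned}&\big[Q(A\cup K)-y|A\cup K|\big]-\big[Q(A)-y'|A|\big]\\&\quad\ge\int_{K\setminus A}(f_\epsilon-y)+(y'-y)|K\cap A|-(k+1)\Delta\\&\quad\ge\int\big[(f_\epsilon-y)_+-(f_\epsilon-y')_+\big]-(k+1)\Delta.\end{aligned}$$
By (5.1), the last integral equals $(1-\epsilon)\int_{t'}^tg_1(x-\vartheta)\,dx$ with $\vartheta=\theta-\ln(1-\epsilon)$.

If $A\cup K$ has $k+1$ components, delete the one of least $Q$-mass. This shows that the first bracket is at most $C_1(t;P_z)+1/(k+1)$. Taking the supremum over $A$, we obtain
$$E_\vartheta(P_z)\le\frac1{k+1}+(k+1)\Delta.$$

In each model there is thus a common admissible pilot on the event $\Delta\le\eta/(2k+2)$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), applied to the at least $n/2$ retained observations, gives $\mathbb P\{\Delta>x\}\le2e^{-nx^2/4}$. Part 1 follows.

*Part 2.* Replacing $X$ by $X^\alpha$ translates the profiles, the pilots and $S$ by $-\theta$. We may therefore assume $\theta=0$.

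Let $\nu_n$ be the empirical process of the $\ln X_i$. Unions of a bounded number of intervals form a VC class, and hence a Donsker class (van der Vaart, 1998, Chapter 19). On this class, $\nu_n$ is uniformly $O_p(1)$ and asymptotically equicontinuous with respect to the probability of the symmetric difference. Consequently,
$$\sup_t|C_j(t;P_X)-G_j(t)|=O_p(n^{-1/2}),$$
and the pilot $0$ is admissible with probability tending to one.

Put $K_j(t)=\{y:0<jy\le e^t\}$ in models (I) and (II), and $K_1(t)=\{f\ge e^{-t}\}$ in model (III). We claim that, uniformly for $t$ in any shrinking neighbourhood of $t_j^*$,
$$C_j(t;P_X)=G_j(t)+n^{-1/2}\nu_n(K_j(t_j^*))+o_p(n^{-1/2}).\tag{5.5}$$
In models (I) and (II), this is equicontinuity.

In model (III), let $A_t$ attain the supremum defining $C_1(t;P_X)$ to within $1/n$. Then
$$\nu_n(K_1(t))\le\sqrt n\,[C_1(t;P_X)-G_1(t)]\le\nu_n(A_t)+n^{-1/2}.$$
Comparing $A_t$ with $K_1(t)$ also gives $\int_{A_t\triangle K_1(t)}|f-e^{-t}|=O_p(n^{-1/2})$, uniformly in $t$. Since $f(\ln X)$ has a continuous distribution, the probabilities of $A_t\triangle K_1(t)$ and $K_1(t)\triangle K_1(t_1^*)$ are uniformly $o_p(1)$ on the neighbourhood. Equicontinuity again gives (5.5).

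The function $\kappa_jt-G_j(t)$ increases strictly up to $t_j^*$ and decreases strictly on $[t_j^*,m_j]$. The suprema in $S_0(P_X)$ may therefore be restricted to slowly shrinking neighbourhoods of the $t_j^*$, with probability tending to one. By (5.5),
$$\sqrt n\,\ln\hat T_n=L\,\nu_n\Big(\bigcup_jK_j(t_j^*)\Big)+o_p(1).$$
The union has probability $p_*$; in model (III) this follows from (5.1) and $g_1(t_1^*)=1/L$. The central limit theorem and the delta method complete the proof. ∎

**Proof of Theorem 3.1.** Take $\alpha=1$. Write $\underline\chi=\inf\chi$ and $\overline\chi=\sup\chi$, and rescale so that $\overline\chi-\underline\chi=1$. Put
$$\lambda_P(t)=\int\chi(x^{e^t})\,dP(x),\qquad\lambda=\lambda_F.$$
Then $\lambda(t)=\sum_j\int\chi_j(w)g_j(w-t)\,dw$ and $\lambda(0)=0$. Since $-g_j'(w)/g_j(w)=h(\exp\{je^w\})$, the function $\lambda$ has the continuous derivative
$$\lambda'(t)=\mathbb E\big[\chi(X^{e^t})h(X)\big]=\sum_j\int g_j(w-t)\,d\chi_j(w)>0.\tag{5.6}$$

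Define $p(t)=-\underline\chi-(1-\epsilon)\lambda(t)/\epsilon$ and $J=\{t:0\le p(t)\le1\}$. This is a closed interval with $0$ in its interior. By monotonicity, there are points $\overline x_n$ and $\underline x_n$ such that $\chi(\overline x_n^{\,a})\to\overline\chi$ and $\chi(\underline x_n^{\,a})\to\underline\chi$ for every $a>0$.

For $t\in J$, place a proportion $p(t)$ of the outliers at $\overline x_n$ and the rest at $\underline x_n$. The estimating function converges pointwise in probability to $(1-\epsilon)(\lambda-\lambda(t))$. Hence $\ln M_n\stackrel p\to t$ on these samples. Any $L>\Lambda_\epsilon(M)$ therefore satisfies
$$|t-t'|\le L\epsilon|p(t)-p(t')|=L(1-\epsilon)|\lambda(t)-\lambda(t')|,\qquad t,t'\in J.$$
For the lower bounds we may assume $\Lambda_\epsilon(M)<\infty$. Then $J=[t_1,t_2]$ is bounded, $p(t_1)=1$ and $p(t_2)=0$, so that
$$\lambda(t_2)-\lambda(t_1)=\frac\epsilon{1-\epsilon}=\tau(s_\epsilon),\qquad\Lambda_\epsilon(M)\ge\frac1{(1-\epsilon)\min_J\lambda'}.\tag{5.7}$$

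*Part 1.* Suppose that $\Lambda_\epsilon(M)\le L^*(\epsilon)$. By (5.7), $\lambda'\ge\tau(s_\epsilon)/s_\epsilon$ on $J$, and so $t_2-t_1\le s_\epsilon$. By (5.6),
$$\tau(s_\epsilon)=\sum_j\int\Big(\int_{w-t_2}^{w-t_1}g_j\Big)\,d\chi_j(w).$$
Each $d\chi_j$ has mass at most $1$. The inner integral is at most $\tau_j(s_\epsilon)$, with equality only if its range is $I_j(s_\epsilon)$. Hence each $d\chi_j$ is a unit mass at $t_1+b_j(s_\epsilon)$. But then
$$\lambda'(t_1)=\sum_jg_j(b_j(s_\epsilon))<\tau(s_\epsilon)/s_\epsilon,$$
a contradiction.

*Part 2.* The variables $\chi(X^{e^{t_1}})-\underline\chi$ and $\overline\chi-\chi(X^{e^{t_2}})$ take values in $[0,1]$. By (5.7), their means add up to $(1-2\epsilon)/(1-\epsilon)$. So one of them, say $W$, has mean at most $1-2\epsilon$. The variable $h(X)$ has mean zero and finite moments of all orders. By (5.6) and Hölder's inequality,
$$\min_J\lambda'\le|\mathbb E[Wh(X)]|\le(1-2\epsilon)^q\,\|h(X)\|_{1/(1-q)}.$$
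Now apply (5.7).

*Part 3.* For $c_0\ge1$, $h$ increases on $[1,\infty)$, so $-g_1'/g_1$ is increasing. Define $w_i$ by $1-G_1(w_i)=\lambda(t_i)-\underline\chi$ for $i=1,2$. By the Neyman–Pearson lemma, the indicator of $(w_i,\infty)$ maximizes $\int\phi\,(-g_1')$ among all $0\le\phi\le1$ with $\int\phi g_1=1-G_1(w_i)$. Hence $\lambda'(t_i)\le g_1(w_i)$.

Since $G_1(w_1)-G_1(w_2)=\tau(s_\epsilon)$, the points $w_1$ and $w_2$ cannot both be interior to $I_1(s_\epsilon)$. Therefore $\min_J\lambda'\le g_1(b_1(s_\epsilon))$, and (5.7) gives $\Lambda_\epsilon(M)\ge L_M(\epsilon)$.

For the converse, we first show that the inequality in (5.7) is an equality when $M$ is regular and $J$ is bounded. The function $x\mapsto\chi(x^{e^t})$ and its $t$-derivative have variation bounded uniformly in $t$. Integration by parts gives
$$\|\lambda_P-\lambda\|_\infty+\|\lambda_P'-\lambda'\|_\infty\le C\,\|P-F\|_{\mathcal I}.\tag{5.8}$$
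With $\epsilon_n=\lfloor\epsilon n\rfloor/n$, every $z\in\mathcal Z_n(\epsilon)$ has $\lambda_{P_z}=(1-\epsilon_n)\lambda_{P^\circ}+\epsilon_n\xi_z$, where $\xi_z$ is nondecreasing with values in $[\underline\chi,\overline\chi]$. By (5.8), all these functions have their roots within $o_p(1)$ of $J$. Their slopes there are at least $(1-\epsilon)\min_J\lambda'-o_p(1)$. Since $|\lambda_{P_z}-\lambda_{P_{z'}}|\le d(z,z')$, equality in (5.7) follows. Other values of $\alpha$ only translate $t$.

Now choose $w_*$ with $G_1(w_*)=(1-\epsilon)G_1(b_1(s_\epsilon))$. Take $M=\tilde T^{(v,u)}$ with $v=h(\exp\{e^{w_*}\})$, and let $u\downarrow v$. The normalized measure $d\chi_1$ tends to the unit mass at $w_*$. Thus $\overline\chi\to G_1(w_*)$ and, uniformly in $t$,
$$\lambda(t)\to G_1(w_*)-G_1(w_*-t),\qquad\lambda'(t)\to g_1(w_*-t).$$
It follows that $J$ is eventually bounded and tends to $w_*-I_1(s_\epsilon)$. Hence $\min_J\lambda'\to g_1(b_1(s_\epsilon))$, and $\Lambda_\epsilon(\tilde T^{(v,u)})\to L_M(\epsilon)$. ∎

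**Proof of Theorem 3.2.** Keep the normalization above, so that $\Gamma=1/\lambda'(0)$. Since $0\in J$, (5.7) gives $\Lambda_\epsilon(M)\ge\Gamma/(1-\epsilon)$. Together with part 1 of Theorem 3.1, this proves the strict inequality.

*Lower bound.* Any $T$ as in the theorem is consistent, so $\Lambda_\epsilon(T)\ge L^*(\epsilon)$ by Theorem 2.1. At $\alpha=1$, (5.8) gives the following expansion for $M_n$, and hence for $T_n$:
$$\sqrt n\,\ln T_n=-\frac\Gamma{\sqrt n}\sum_i\chi(X_i)+o_p(1).\tag{5.9}$$
For $\zeta>0$, let $H$ and $H'$ be $F$ conditioned on $\{\chi>\overline\chi-\zeta\}$ and on $\{\chi<\underline\chi+\zeta\}$. Use the coupling from the proof of Theorem 2.1 with $\rho=n^{-1/2}$.

Since $dH/dF$ and $dH'/dF$ are bounded, the two product laws have bounded chi-square divergence from $F^{\otimes n}$. They are therefore contiguous to it, and (5.9) holds for $Z$ and $Z'$ as well. Thus
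$$\sqrt n\,\big[\ln T_n(Z')-\ln T_n(Z)\big]\stackrel p\to\Gamma\int\chi\,d(H-H')\ge(1-2\zeta)\Gamma,$$
while $\sqrt n\,d(Z,Z')\le B/\sqrt n\stackrel p\to1$. Letting $\zeta\downarrow0$ gives $\Lambda_\epsilon(T)\ge\Gamma$.

*Upper bound.* Fix $L>\max\{\Gamma,L^*(\epsilon)\}$ and $L_0\in(L^*(\epsilon),L)$. Let $\hat T_n$ be the estimator of Definition 1.2 with constant $L_0$.

By (5.8) and the continuity of $\lambda'$, we can choose $\zeta>0$ with the following property. Whenever $\|P-F\|_{\mathcal I}\le2\zeta$, the function $\lambda_P$ has its root in a fixed neighbourhood of $0$ on which $\lambda_P'\ge1/L$. A change of $\alpha$ only translates $t$. Hence
$$|\ln M_n(z)-\ln M_n(z')|\le L\,d(z,z')\tag{5.10}$$
whenever $P_z$ and $P_{z'}$ are both within $2\zeta$ of the same law of the model.

Taking the infimum over the laws $F'$ of the model, define
$$R(z)=(L-L_0)\Big(\zeta-\inf_{F'}\|P_z-F'\|_{\mathcal I}\Big)_+,\qquad\ln T_n=\operatorname{median}\big\{\ln\hat T_n-R,\ \ln M_n,\ \ln\hat T_n+R\big\}.$$
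On clean samples, $R\stackrel p\to(L-L_0)\zeta>0$, and both $\hat T_n$ and $M_n$ are consistent. So $\mathbb P\{T_n=M_n\}\to1$.

Work on the event in part 1 of Theorem 2.2, with $n>1/\zeta$. There, both $\ln\hat T_n\pm R$ are $L$-Lipschitz on $\mathcal Z_n(\epsilon)$. Let $z,z'\in\mathcal Z_n(\epsilon)$ differ in one coordinate. If $R(z)=R(z')=0$, then $T_n=\hat T_n$ at both samples. Otherwise $P_z$ and $P_{z'}$ are within $2\zeta$ of a common law, so (5.10) applies and all three arguments of the median change by at most $L/n$.

In either case $|\ln T_n(z)-\ln T_n(z')|\le L/n$. Changing one coordinate at a time gives (1.1), so $\Lambda_\epsilon(T)\le L$. ∎
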